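\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\op}{\mathrm{op}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{The price of biorthogonality in the functional singular value decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The functional singular value decomposition (FSVD) represents a surface by two
orthonormal families of curves, and each curve can be given its own spline
knots. We find how many knots this takes, in the worst case over the unit ball
of mixed Sobolev smoothness $\alpha\ge\beta>0$, for splines of fixed degree at
least $\alpha$. For $L^2$ accuracy $\varepsilon$, the best expansion with two
orthonormal families needs a total number of knots of exact order
$\varepsilon^{-1/\beta-1/(\alpha+\beta+1)}$. Approximating the eigenfunctions
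themselves, with errors weighted by the eigenvalues, takes exact order
$\varepsilon^{-1/\beta-1/(\alpha+\beta+1/2)}$. Both orders improve on the known
cost $\varepsilon^{-1/\beta-1/(\alpha+\beta)}$ for common knots, and both exceed
the cost of sparse tensor-product splines by a power of $1/\varepsilon$. We also
show that, for $\beta>1/2$ and Gaussian errors on a sufficiently fine grid, the
FSVD estimator of the mean with equispaced dyadic knots has a polynomially worse
worst-case rate than a sparse tensor-product spline estimator. This holds even
if an oracle selects the number of components and the number of knots of each.
\end{abstract}

\section{Introduction}

Samples of surfaces, such as mortality rates indexed by age and year, are often
summarized by functions of one variable at a time. Gervini (2010) proposed to do
this through the functional singular value decomposition (FSVD) of the mean,
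\begin{equation}\label{eq:fsvd}
\mu(s,t)=\sum_{k\ge1}\lambda_k^{1/2}\phi_k(s)\psi_k(t),
\end{equation}
where $\{\phi_k\}$ and $\{\psi_k\}$ are orthonormal and
$\lambda_1\ge\lambda_2\ge\cdots>0$. His method fits each eigenfunction to the raw
data by a spline with its own knots, subject to orthogonality to the previous
ones. Two facts support it as an estimator of $\mu$. The truncations of
(\ref{eq:fsvd}) are best approximations for a given number of terms (Schmidt,
1907), and in simulations with means of low rank the estimator was competitive
with tensor-product splines unless the rank was underspecified.

The size of a spline model, however, depends on the number of knots as well as
on the number of terms. Griebel and Harbrecht (2014, 2019) compared the degrees
of freedom of the singular value decomposition with those of sparse tensor
products, or sparse grids (Bungartz and Griebel, 2004), for Sobolev classes.
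Bachmayr et al.~(2018) made related comparisons for parametric differential
equations, with adaptively discretized factors. For mixed smoothness
$\alpha\ge\beta$, the natural assumption for tensor-product splines (Lin, 2000),
the best result that we know is due to Griebel et al.~(2023, Corollary 4.3).
Accuracy $\varepsilon$ is reached with about $\varepsilon^{-1/(\alpha+\beta)}$
terms (see also Temlyakov, 1989), and each eigenfunction is given about
$\varepsilon^{-1/\beta}$ knots. A sparse tensor product needs only
$\varepsilon^{-1/\beta}$ coefficients in all, up to a logarithm. Those authors
remark that compressing the eigenfunctions can move the first cost towards the
second.

Here we determine exactly how far the cost can be moved when each component is
represented by its own spline. Part of the gap can be closed, but a power of
$1/\varepsilon$ remains, whatever the knots and whatever the two orthonormal
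families. The cause is that both families must be orthonormal: if this is asked
of only one, the sparse-grid cost is attained. The cheapest expansion is obtained
by creating ties among the singular values, and it is cheaper by a power of
$1/\varepsilon$ than approximating the true eigenfunctions. For equispaced dyadic
knots we turn the lower bound into a bound on the error of the FSVD estimator.

Section \ref{sec:cost} states the approximation results and Section
\ref{sec:est} the statistical one. The surfaces behind all the lower bounds are
constructed in Section \ref{sec:example}. Complete proofs are in the Appendix.

\section{The cost of a biorthogonal expansion\label{sec:cost}}

Fix a spline order $d\ge2$ and real numbers $0<\beta\le\alpha\le d-1$, and put
$\gamma=\alpha+\beta$. Let $\|\cdot\|_{\alpha,\beta}$ be the norm of the Hilbert
tensor product $H^\alpha(0,1)\otimes H^\beta(0,1)$ of Sobolev spaces, and let
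$\mathcal F$ be its unit ball. For integer $\alpha$ and $\beta$ this norm
controls the derivatives $\partial_s^i\partial_t^j\mu$, $i\le\alpha$,
$j\le\beta$, in $L^2$. We write $\|\cdot\|$ for $L^2$ norms and $f\otimes g$ for
the function $f(s)g(t)$. Constants $c$ and $C$, and those implied by $\lesssim$
and $\asymp$, are positive and depend only on $\alpha$, $\beta$ and $d$.
Statements about $\varepsilon$ refer to all sufficiently small $\varepsilon>0$.

Let $\kappa(f)$ be the least number of intervals in a partition of $[0,1]$ on
each of which $f$ is a polynomial of degree less than $d$, with $\kappa(0)=0$.
The knots are thus free and may be repeated. Let $V_j$ be the space of splines
of order $d$ with simple knots at the multiples of $2^{-j}$, and $P_j$ the
orthogonal projection onto it. We set $V_{-1}=\{0\}$.

We call a finite sum
\begin{equation}\label{eq:h}
h=\sum_{k=1}^p a_k\,f_k\otimes g_k
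\end{equation}
\emph{biorthogonal} if $\{f_k\}$ and $\{g_k\}$ are both orthonormal. The
\emph{cost} of (\ref{eq:h}) is $\sum_k\{\kappa(f_k)+\kappa(g_k)\}$. Let
$K_2(\mu,\varepsilon)$ be the least cost of a biorthogonal sum, with any number
of terms, such that $\|\mu-h\|\le\varepsilon$. Define $K_1(\mu,\varepsilon)$ in
the same way, but asking only that $\{f_k\}$ be orthonormal. The benchmark is the
usual sparse-grid bound
\begin{equation}\label{eq:K1}
\sup_{\mu\in\mathcal F}K_1(\mu,\varepsilon)\lesssim
\varepsilon^{-1/\beta}\log(1/\varepsilon),
\end{equation}
where the logarithm can be omitted if $\alpha>\beta$. This is essentially known
(Griebel et al., 2023, Section 4); we verify it for our cost in the Appendix.
Orthonormality of the second family changes the exponent.

\begin{theorem}\label{thm:bi}
We have
\[
\sup_{\mu\in\mathcal F}K_2(\mu,\varepsilon)\asymp
\varepsilon^{-1/\beta-1/(\gamma+1)}.
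\]
The upper bound is attained with $f_k,g_k\in V_{j_k}$ for suitable levels $j_k$.
\end{theorem}

So it pays to vary the number of knots between components, but free placement
gains at most a constant factor in the worst case over $\mathcal F$.

The functions in Theorem \ref{thm:bi} need not resemble the eigenfunctions of
$\mu$. If the components are to be interpreted, it is more natural to require
\begin{equation}\label{eq:crit}
\sum_{k\ge1}\lambda_k\left(\|\phi_k-f_k\|^2+\|\psi_k-g_k\|^2\right)\le
\varepsilon^2 .
\end{equation}
Let $K_*(\mu,\varepsilon)$ be the least value of
$\sum_k\{\kappa(f_k)+\kappa(g_k)\}$ under (\ref{eq:crit}). No orthogonality is
imposed here, and a component can be dropped by taking $f_k=g_k=0$. When there
are repeated eigenvalues, any version of (\ref{eq:fsvd}) may be fixed.

\begin{theorem}\label{thm:eig}
We have
\[
\sup_{\mu\in\mathcal F}K_*(\mu,\varepsilon)\asymp
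\varepsilon^{-1/\beta-1/(\gamma+1/2)}.
\]
The upper bound is attained by $f_k=P_{j_k}\phi_k$ and $g_k=P_{j_k}\psi_k$, with
non-increasing levels $j_k$ that do not depend on $\mu$. This choice also
satisfies $\|\mu-\sum_k\lambda_k^{1/2}f_k\otimes g_k\|\le\varepsilon$.
\end{theorem}

Table \ref{tab:exp} compares the exponents. The worst surface in these theorems
may depend on $\varepsilon$, but this affects logarithmic factors at most.

\begin{theorem}\label{thm:single}
There are fixed surfaces $\mu_1,\mu_2\in\mathcal F$ such that
\[
K_2(\mu_1,\varepsilon)\ge
\frac{\varepsilon^{-1/\beta-1/(\gamma+1)}}{\log^C(1/\varepsilon)}
\quad\text{and}\quad
K_*(\mu_2,\varepsilon)\ge
\frac{\varepsilon^{-1/\beta-1/(\gamma+1/2)}}{\log^C(1/\varepsilon)}
\]
for all sufficiently small $\varepsilon$.
\end{theorem}

\begin{table}[tb]\centering
\begin{tabular}{llcc}\hline
Representation & Exponent & $\alpha=\beta=1$ & $\alpha=\beta=2$\\ \hline
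One orthonormal family & $1/\beta$ & $1$ & $1/2$\\
Biorthogonal (Theorem \ref{thm:bi}) & $1/\beta+1/(\gamma+1)$ & $4/3$ & $7/10$\\
Eigenfunctions (Theorem \ref{thm:eig}) & $1/\beta+1/(\gamma+1/2)$ & $7/5$ & $13/18$\\
Eigenfunctions, common knots & $1/\beta+1/\gamma$ & $3/2$ & $3/4$\\ \hline
\end{tabular}
\caption{Exponent of $1/\varepsilon$ in the cost over $\mathcal F$. The first and
last rows are the previously known bounds (Griebel et al., 2023).}
\label{tab:exp}
\end{table}

A combination of $q$ splines with boundedly many pieces has $O(q)$ pieces. The
lower bounds therefore also apply to the number of nonzero coefficients when
each component is compressed in a basis of B-splines or of compactly supported
spline wavelets of order $d$. They do not apply to implicit storage, in which the
components are kept as combinations of shared functions that depend on $\mu$.

\section{Consequences for the estimation of the mean\label{sec:est}}

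Consider the mean-plus-error model of the simulations in Gervini (2010),
\[
x_{ijk}=\mu(t_j,t_k)+z_{ijk},\qquad i=1,\dots,n,\quad j,k=1,\dots,r,
\]
with independent $N(0,1)$ errors. We take $r$ a power of two and
$t_j=(j-1/2)/r$, and we assume $\beta>1/2$, so that $\mu$ is continuous.
Integrals are computed by the midpoint rule instead of the trapezoid rule. Thus
$\langle f,g\rangle_r=r^{-1}\sum_jf(t_j)g(t_j)$, and for surfaces
$\|h\|_r^2=r^{-2}\sum_{j,k}h(t_j,t_k)^2$. In this section orthogonality refers to
$\langle\cdot,\cdot\rangle_r$.

Let $\bar x_{jk}$ be the sample mean and
$(Yg)(t_j)=r^{-1}\sum_k\bar x_{jk}g(t_k)$. Given levels $j_1,\dots,j_p$, the
eigenfunctions $\psi_k$ are estimated in turn by
\begin{equation}\label{eq:ritz}
\hat\psi_k\in\operatorname{argmax}\left\{\|Yg\|_r^2:\ g\in V_{j_k},\ \|g\|_r=1,\
\langle g,\hat\psi_i\rangle_r=0\text{ for }i<k\right\}.
\end{equation}
This is Gervini's criterion for equispaced dyadic knots. By a \emph{dyadic FSVD
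fit} we mean any $\hat\mu=\sum_{k\le p}a_k\hat\phi_k\otimes\hat\psi_k$ in which
the $\hat\psi_k$ satisfy (\ref{eq:ritz}) for some levels, the $\hat\phi_k$ are
orthonormal and the $a_k$ are real. The usual estimator obtains $\hat\phi_k$ from
the transpose of (\ref{eq:ritz}) and takes
$a_k=\langle\hat\phi_k,Y\hat\psi_k\rangle_r$, but we allow all other choices.

As a competitor we take the least squares fit $\tilde\mu$ from the sparse
tensor-product space $\sum_{i+j=L}V_i\otimes V_j$, where $2^L$ is the largest
power of two not exceeding $(nr^2)^{1/(2\beta+1)}$.

\begin{theorem}\label{thm:stat}
Suppose that $\beta>1/2$, that $r\ge r_0(\alpha,\beta,d)$ and that
$1\le n\le r^{2\beta-1}$. Let
\[
\omega=\min\left\{(nr)^{1/(2\gamma+1)},\,(nr^2)^{\xi}\right\},\qquad
\xi=\frac{\beta}{\beta+(2\beta+1)(\gamma+1)}.
\]
There is a $\mu\in\mathcal F$, depending on $n$ and $r$, such that with
probability at least $1-2e^{-\omega}$ all dyadic FSVD fits simultaneously satisfy
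\begin{equation}\label{eq:statlow}
\|\hat\mu-\mu\|_r^2\ge c\left(\frac{\omega}{nr^2}\right)^{2\beta/(2\beta+1)}.
\end{equation}
On the other hand,
\begin{equation}\label{eq:statup}
\sup_{\mu\in\mathcal F}\mathrm E\|\tilde\mu-\mu\|_r^2\le
C\,(nr^2)^{-2\beta/(2\beta+1)}\log r .
\end{equation}
\end{theorem}

The bound (\ref{eq:statup}) is of a standard type (compare Lin, 2000); the new
part is (\ref{eq:statlow}). In effect, the number of observations is divided by
$\omega$, which is at least a fixed positive power of $r$. For cubic splines,
$\alpha=\beta=2$ and $r\le n\le r^3$, the FSVD estimator cannot beat the rate
$(nr^2)^{-20/27}$, whereas $\tilde\mu$ attains $(nr^2)^{-4/5}\log r$. Since
(\ref{eq:statlow}) is simultaneous, it covers cross-validation and oracle choices
of $p$ and of the levels.

We do not claim that (\ref{eq:statlow}) is attained. Nor have we proved it for
knots placed by the data, for which we only have the cost bounds of Section
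\ref{sec:cost}. The loss in accuracy is avoided by smoothing first and then
decomposing $\tilde\mu$. There is no conflict with the simulations mentioned in
the Introduction, because the rank of our surfaces grows with the sample.

\section{Example: one rough feature shared by many components\label{sec:example}}

Suppose that a fairly smooth surface has $m$ singular values that are close but
distinct, and that we add a single product $e(s)w(t)$ with $w$ rough. In
mortality terms, $w$ could be an erratic period effect acting on all ages. A
tensor-product spline pays for $w$ once. In the FSVD, $w$ can enter all $m$
eigenfunctions, and it is then paid for $m$ times.

To make this precise, identify a surface $\mu$ with the operator
$(Mg)(s)=\int\mu(s,t)g(t)\,\mathrm dt$, so that $\|M\|=\|\mu\|$ is the
Hilbert--Schmidt norm. Take a space $\Phi$ of dimension $m\ge2$, a unit vector
$e\in\Phi$, orthonormal functions $u_1,\dots,u_m,w$, and numbers $\sigma>0$ and
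$0<\theta\le1$. Put
\[
\lambda_k=\sigma^2(2-k/m),\qquad u=(1-\theta^2)^{1/2}u_1+\theta w,\qquad
\Psi=\spn\{u,u_2,\dots,u_m\}.
\]
Any unit vector is a column of an orthogonal matrix. So there are orthonormal
bases $\{\phi_k\}$ of $\Phi$ and $\{\psi_k\}$ of $\Psi$ with
\[
\langle\phi_k,e\rangle=\Big(\lambda_k\Big/\sum_{l=1}^m\lambda_l\Big)^{1/2}\le(2/m)^{1/2},
\qquad\langle\psi_k,u\rangle=m^{-1/2}.
\]
Our example is $\sum_{k\le m}\lambda_k^{1/2}\phi_k\otimes\psi_k$. Since
$\langle\psi_k,w\rangle=\theta m^{-1/2}$,
\begin{equation}\label{eq:ex}
\sum_{k=1}^m\lambda_k^{1/2}\phi_k\otimes\psi_k=M_0+\tau\,e\otimes w,
\qquad\theta\sigma\le\tau\le\sqrt2\,\theta\sigma,
\end{equation}
where $M_0\in\Phi\otimes\spn\{u_1,\dots,u_m\}$ and $\|M_0\|\le\sigma\sqrt{2m}$.

One might try to rotate the components so that only a few of them contain $w$.
The next lemma says that the spacing of the $\lambda_k$ prevents this. Like the
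construction, it is valid in any separable real Hilbert spaces. The set
$\mathcal C$ will consist of the splines with few knots.

\begin{lemma}\label{lem:key}
Let $M$ be a Hilbert--Schmidt operator with $M\psi_k=\lambda_k^{1/2}\phi_k$ and
$M^*\phi_k=\lambda_k^{1/2}\psi_k$ for $k\le m$. Let $\mathcal C$ be a nonempty set,
closed under scalar multiplication, such that for some $\rho>0$
\[
\operatorname{dist}(M^*f,\mathcal C)\ge\rho\,|\langle f,e\rangle|\quad\text{for all }f.
\]
If $h$ in (\ref{eq:h}) is biorthogonal and
$\|M-h\|\le\min\{\rho/2,\ \sigma/(50\sqrt m)\}$, then at least $m/4$ of the $g_k$
lie outside $\mathcal C$.
\end{lemma}

Smoothness allows $\sigma\asymp m^{-\gamma-1/2}$. The threshold
$\sigma/\sqrt m$ of the lemma then gives $m\asymp\varepsilon^{-1/(\gamma+1)}$, the
extra factor in Theorem \ref{thm:bi}. In Theorem \ref{thm:eig} rotations are not
allowed and the threshold is $\sigma$, which gives
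$m\asymp\varepsilon^{-1/(\gamma+1/2)}$.

\appendix
\section{Appendix}

Let $Q_j=P_j-P_{j-1}$ for $j\ge0$, and note that $\dim V_j=2^j+d-1\le d2^j$. We use
the spline characterization of Sobolev spaces (DeVore and Popov, 1988): for
$0<a<d-1/2$, $\|f\|_{H^a}^2\asymp\sum_j4^{aj}\|Q_jf\|^2$, with constants depending
on $a$ and $d$. It gives $\|f\|_{H^\beta}\lesssim2^{\beta j}\|f\|$ on $V_j$, and,
by taking tensor products,
\begin{equation}\label{eq:norm}
\|M\|_{\alpha,\beta}^2\asymp\sum_{i,j\ge0}4^{\alpha i+\beta j}\|Q_iMQ_j\|^2 .
\end{equation}
Hence, if $\|M\|_{\alpha,\beta}\lesssim1$,
\begin{equation}\label{eq:jack}
\|(I-P_i)M(I-P_j)\|\lesssim2^{-\alpha i-\beta j},\qquad i,j\ge-1.
\end{equation}
The operator $M-(I-P_i)M(I-P_i)$ has rank at most $2d2^i$. Schmidt's theorem then
gives $\sum_{k>p}\lambda_k\lesssim p^{-2\gamma}$, and by monotonicity
\begin{equation}\label{eq:decay}
\lambda_k^{1/2}\lesssim k^{-\gamma-1/2}.
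\end{equation}

To verify (\ref{eq:K1}), let $D_i\supset V_i$ be the space of all piecewise
polynomials of degree less than $d$ on the dyadic intervals of length $2^{-i}$,
with $D_{-1}=\{0\}$. Let $Q_i'$ be the projection onto $D_i\ominus D_{i-1}$. This
space has an orthonormal basis of at most $d2^i$ functions with $\kappa\le4$
(Alpert, 1993). Given $J$, put $j(i)=\lfloor J-\alpha i/\beta\rfloor$ and
$h=\sum_{0\le i\le\beta J/\alpha}Q_i'MP_{j(i)}$. Since $Q_i'=Q_i'(I-P_{i-1})$,
\[
\|M-h\|^2\lesssim4^{-\beta J}+\sum_i4^{\alpha i-\beta J}\sum_{i'\ge i}\sum_j
4^{\beta j}\|Q_{i'}MQ_j\|^2\lesssim4^{-\beta J}.
\]
Expanding $h$ in these bases in the variable $s$, the cost is at most
\[
\sum_id2^i(4+2^{j(i)})\lesssim2^J\sum_{i\le J}2^{-(\alpha/\beta-1)i}.
\]
It remains to take $2^J\asymp\varepsilon^{-1/\beta}$.

\subsection{Proof of Lemma 1}

We show that a projection that nearly contains $e$ and nearly commutes with
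$MM^*$ has large rank. Obstructions of this general kind are familiar in
perturbation theory (Voiculescu, 1979).

Let $\Delta=M-h$ and $\varepsilon=\|\Delta\|$. Let $q$ be the number of indices
$k$ with $g_k\notin\mathcal C$, and let $\Pi$ and $\Pi'$ be the projections onto
the spans of the corresponding $f_k$ and $g_k$. Complete $f_1,\dots,f_p$ to an
orthonormal basis. Each element $f$ of this basis with $\Pi f=0$ has
$h^*f\in\mathcal C$, so $\rho|\langle f,e\rangle|\le\|\Delta^*f\|$. Summing squares
gives $\rho^2\|(I-\Pi)e\|^2\le\varepsilon^2$, whence
\begin{equation}\label{eq:34}
\langle\Pi e,e\rangle\ge3/4 .
\end{equation}

Biorthogonality gives $\Pi h=h\Pi'$. Therefore
\[
D:=\Pi M-M\Pi'=\Pi\Delta(I-\Pi')-(I-\Pi)\Delta\Pi'
\]
satisfies $\|D\|\le\varepsilon$. For $k,l\le m$ write
$b_{kl}=\langle\Pi\phi_l,\phi_k\rangle$ and
$b'_{kl}=\langle\Pi'\psi_l,\psi_k\rangle$; both matrices are symmetric. Then
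$D_{kl}:=\langle D\psi_l,\phi_k\rangle=\lambda_l^{1/2}b_{kl}-\lambda_k^{1/2}b'_{kl}$,
and so
\[
(\lambda_l-\lambda_k)b_{kl}=\lambda_l^{1/2}D_{kl}-\lambda_k^{1/2}D_{lk}.
\]
As $|\lambda_l-\lambda_k|=\sigma^2|k-l|/m$ and $\lambda_k\le2\sigma^2$, we get
$\{\sum_{k,l}(k-l)^2b_{kl}^2\}^{1/2}\le2\sqrt2\,m\varepsilon/\sigma$. Also
$\sum_{k\ne l}(k-l)^{-2}\le\pi^2m/3$ and $\sum_kb_{kk}\le q$. By the
Cauchy--Schwarz inequality,
\[
\langle\Pi e,e\rangle\le\frac2m\Big(\sum_kb_{kk}+\sum_{k\neq l}|b_{kl}|\Big)
\le\frac{2q}m+\frac{4\sqrt2\,\pi}{\sqrt3}\,\frac{\varepsilon\sqrt m}{\sigma}
\le\frac{2q}m+\frac14 .
\]
Together with (\ref{eq:34}), this gives $q\ge m/4$. $\blacksquare$

\subsection{Proof of Theorem 1}

\emph{Upper bound.} We round the singular values so that few distinct values
remain, and rotate within each resulting eigenspace. The rounding is adapted
from the proof of the Weyl--von Neumann theorem (Kato, 1976, ch.~X).

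Let $\mu\in\mathcal F$, let $J,m\ge1$ be integers, and put
$A=\sum_{i+j\le J}Q_iMQ_j$. By (\ref{eq:norm}), $\|M-A\|\lesssim2^{-\beta J}$ and
$\|A\|_{\alpha,\beta}\lesssim1$. Write its singular value decomposition as
$A=\sum_{k\le p}\sigma_k\phi_k'\otimes\psi_k'$ with $\sigma_k>0$. Then
$\phi_k',\psi_k'\in V_J$, $p\le d2^J$, and $\sigma_k\le C_0k^{-\gamma-1/2}$ by
(\ref{eq:decay}). For $-1\le j\le J$,
\[
A(I-P_j)=P_{J-j}A(I-P_j),\qquad(I-P_j)A=(I-P_j)AP_{J-j}.
\]
So the restrictions of $I-P_j$ to $\spn\{\psi_k'\}$ and to $\spn\{\phi_k'\}$ have
rank at most $db_j$, where $b_j=2^{J-j}$.

We divide the indices into groups. Each $k\le m$ is a group by itself, and its
$\sigma_k$ is left unchanged. For $l\ge0$, cut
$(0,C_0(m2^l)^{-\gamma-1/2}]$ into $\lceil m2^{-\gamma l/2}\rceil$ equal intervals.
Group the indices $m2^l<k\le m2^{l+1}$ according to the interval that contains
$\sigma_k$, and replace $\sigma_k$ by the right endpoint of that interval. Denote
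the common value in group $G$ by $a_G$, and let
$h=\sum_Ga_G\sum_{k\in G}\phi_k'\otimes\psi_k'$. Then
\[
\|A-h\|^2\le\sum_{l\ge0}m2^l\,
\frac{C_0^2(m2^l)^{-2\gamma-1}}{m^22^{-\gamma l}}\lesssim m^{-2\gamma-2}.
\]

Fix a group $G$. For $x\in\mathbb R^G$ put $f_x=\sum_{k\in G}x_k\phi_k'$ and
$g_x=\sum_{k\in G}x_k\psi_k'$. The subspaces $E_j=\{x:f_x,g_x\in V_j\}$ increase
from $E_{-1}=\{0\}$ to $E_J=\mathbb R^G$, and $E_j$ has codimension at most
$\min(|G|,2db_j)$. Choose an orthonormal basis of $\mathbb R^G$ that contains a
basis of each $E_j$. Summing over it,
$\sum_xf_x\otimes g_x=\sum_{k\in G}\phi_k'\otimes\psi_k'$. Doing this in every
group gives a biorthogonal representation of $h$.

Let $n_j$ be the number of pairs $(f_x,g_x)$ that are not in $V_j\times V_j$.
Only $O(J)$ values of $l$ give nonempty groups, so
\[
n_j\le\sum_G\min(|G|,2db_j)\lesssim
m+m\sum_{l\ge0}\min(2^l,b_j2^{-\gamma l/2})+Jb_j
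\lesssim m\,b_j^{2/(2+\gamma)}+Jb_j .
\]
The cost is at most $2\sum_{j=-1}^{J-1}2^{j+1}n_j$. Since $2^j=2^J/b_j$ and
$2/(2+\gamma)<1$, this is $\lesssim2^J(m+J^2)$. Take
$2^J\asymp\varepsilon^{-1/\beta}$ and $m\asymp\varepsilon^{-1/(\gamma+1)}$, with
constants large enough that $\|M-h\|\le\varepsilon$. Then $J^2\lesssim m$ and the
upper bound follows.

\emph{Lower bound.} We specify the ingredients of Section \ref{sec:example} in a
form that also serves for Theorems \ref{thm:eig} and \ref{thm:single}. Let $d'$
be the least power of two with $d'\ge d$, and let $B$ be the B-spline of order
$d$ with knots $0,1/d',\dots,d/d'$. For a dyadic interval $S$, let $B_S$ be the
copy of $B$ under the increasing affine map from $[0,1]$ to $S$, scaled to unit
norm. It is supported in $S$ and belongs to $V_j$, where $2^j=d'/|S|$. Its
distance in $L^2(S)$ from the polynomials of degree less than $d$ is a positive
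constant depending only on $d$.

Let $T$ be a dyadic interval with halves $T^-$ and $T^+$, and let $m,N\ge2$ be
powers of two. Let $u_1,\dots,u_m$ be the $B_S$ for the $m$ equal subintervals of
$T^-$. Let $w=N^{-1/2}\sum B_S$, the sum being over the $N$ equal subintervals
of $T^+$. A function $g$ with $\kappa(g)\le N/2$ is a polynomial on at least half
of the latter. Hence
\begin{equation}\label{eq:rough}
\|g-xw\|_{L^2(T^+)}\ge c_1|x|\qquad\text{if }\kappa(g)\le N/2,\ x\in\mathbb R.
\end{equation}
Let $e(s)=\sqrt2\cos(\pi\nu s)$ for an odd integer $1\le\nu<4m$, and let $\Phi$ be
spanned by $e$ and the functions $\cos(2\pi ls)$, $m<l<2m$. Then
$\|e\|_{H^\alpha}\lesssim\nu^\alpha$, and $\|f\|_{H^\alpha}\lesssim m^\alpha\|f\|$
on $\Phi$. So the surface $M$ in (\ref{eq:ex}) satisfies
\begin{equation}\label{eq:exnorm}
\|M\|_{\alpha,\beta}\lesssim|T|^{-\beta}\sigma
\left(m^{\gamma+1/2}+\theta\nu^\alpha N^\beta\right).
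\end{equation}

On $T^+$ we have $M^*f=\tau\langle f,e\rangle w$. By (\ref{eq:rough}), Lemma
\ref{lem:key} applies with $\mathcal C=\{g:\kappa(g)\le N/2\}$ and
$\rho=c_1\tau$. With $\theta=m^{-1/2}$ it shows that
\begin{equation}\label{eq:low2}
K_2(M,\varepsilon)\ge mN/8\qquad\text{if }\varepsilon\le c\,\sigma m^{-1/2}.
\end{equation}
Now take $T=[0,1]$, $\nu=1$, $N\asymp m^{(\gamma+1)/\beta}$ and
$\sigma=cm^{-\gamma-1/2}$. By (\ref{eq:exnorm}), $M\in\mathcal F$ if $c$ is small.
The condition in (\ref{eq:low2}) holds for some
$m\asymp\varepsilon^{-1/(\gamma+1)}$, and then $N\asymp\varepsilon^{-1/\beta}$.
$\blacksquare$

\subsection{Proof of Theorem 2}

\emph{Upper bound.} Let $\mu\in\mathcal F$ and
$M_{>p}=\sum_{k>p}\lambda_k^{1/2}\phi_k\otimes\psi_k$. We claim that for $p\ge1$,
$i\ge0$ and $j\ge-1$,
\begin{equation}\label{eq:tail}
\|M_{>p}(I-P_j)\|+\|(I-P_j)M_{>p}\|\lesssim2^{i/2}p^{-\gamma-1/2}+2^{-\beta(i+j)}.
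\end{equation}
Let $R$ be the projection onto the range of $(I-P_j)M^*P_i$. Its rank is at most
$d2^i$, so $\|M_{>p}(I-P_j)R\|\le(d2^i\lambda_{p+1})^{1/2}$. Moreover
$P_iM(I-P_j)(I-R)=0$, and $M_{>p}$ is $M$ followed by an orthogonal projection.
Therefore
\[
\|M_{>p}(I-P_j)(I-R)\|\le\|M(I-P_j)(I-R)\|\le\|(I-P_i)M(I-P_j)\|.
\]
Now (\ref{eq:jack}) and (\ref{eq:decay}) bound the first term of
(\ref{eq:tail}). The same argument for $M^*$ bounds the second.

Given $J$, put $m=2^{\beta J/(\gamma+1/2)}$, $\zeta=\gamma/(2\gamma+2)$ and
$p_l=\lceil m2^{(1-\zeta)l}\rceil$ for $0\le l\le J$, with $p_{-1}=0$ and
$p_{J+1}=\infty$. For $0\le l\le J+1$ and $p_{l-1}<k\le p_l$ set $j_k=J-l$, and
let $M_{[l]}$ be the sum of the corresponding terms of (\ref{eq:fsvd}). Put
\[
e_l=\|M_{[l]}(I-P_{J-l})\|+\|(I-P_{J-l})M_{[l]}\|.
\]
For $l\ge1$ apply (\ref{eq:tail}) with $p=p_{l-1}$, $j=J-l$ and
$i=\lceil(1+\zeta)l\rceil$. Since $(1+\zeta)/2-(1-\zeta)(\gamma+1/2)=-\gamma/2$,
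\[
e_l\lesssim2^{-\beta J}\left(2^{-\gamma l/2}+2^{-\beta\zeta l}\right).
\]
This also holds for $l=0$, by (\ref{eq:jack}). The left side of (\ref{eq:crit})
is at most $\sum_le_l^2\lesssim4^{-\beta J}$. The resulting surface is
$\sum_lP_{J-l}M_{[l]}P_{J-l}$, which is within $\sum_le_l\lesssim2^{-\beta J}$ of
$M$. The cost is at most $2\sum_{l=0}^Jp_l2^{J-l}\lesssim m2^J$. It remains to
take $2^J\asymp\varepsilon^{-1/\beta}$.

\emph{Lower bound.} Use the surface of the previous proof with $\theta=1$. Its
nonzero eigenvalues are simple, and $\psi_k=m^{-1/2}w$ on $T^+$ for all $k\le m$,
up to the choice of signs. If the total cost is at most $mN/4$, then at least
$m/2$ of the $g_k$ have $\kappa(g_k)\le N/2$. By (\ref{eq:rough}), the left side
of (\ref{eq:crit}) is then at least $c_1^2\sigma^2/2$. Thus
\begin{equation}\label{eq:lowstar}
K_*(M,\varepsilon)\ge mN/4\qquad\text{if }\varepsilon\le c_1\sigma/2 .
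\end{equation}
Take $T=[0,1]$, $\nu=1$, $N\asymp m^{(\gamma+1/2)/\beta}$ and
$\sigma=cm^{-\gamma-1/2}$, so that $M\in\mathcal F$ by (\ref{eq:exnorm}). The
condition in (\ref{eq:lowstar}) holds for some
$m\asymp\varepsilon^{-1/(\gamma+1/2)}$, and then $N\asymp\varepsilon^{-1/\beta}$.
$\blacksquare$

\subsection{Proof of Theorem 3}

Choose non-increasing negative powers of two, of order $i^{-2}$ and with sum at
most one. Laid end to end from $0$, intervals $T_1,T_2,\dots$ of these lengths
are dyadic. Let $M_i$ be the surface in the proof of Theorem \ref{thm:bi} with
$T=T_i$, $m=2^i$, $\nu=2i-1$, $\theta=m^{-1/2}$, $N\asymp m^{(\gamma+1)/\beta}$ and
\[
\sigma=\sigma_i=c\,i^{-\alpha-2\beta-2}\,2^{-i(\gamma+1/2)}.
\]
By (\ref{eq:exnorm}), $\mu_1=\sum_iM_i$ belongs to $\mathcal F$ if $c$ is small.

The spaces $\Phi$ of different blocks use different frequencies, and the spaces
$\Psi$ have non-overlapping supports. So the singular values and functions of
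each $M_i$ are singular values and functions of $\mu_1$, and $\mu_1^*f=M_i^*f$ on
$T_i^+$. Hence Lemma \ref{lem:key} applies to $\mu_1$, and (\ref{eq:low2}) holds
for $\mu_1$ with the parameters of any block. Given $\varepsilon$, take the
largest $i$ that satisfies the condition in (\ref{eq:low2}). Then
$i\lesssim\log(1/\varepsilon)$ and
$2^i\ge\varepsilon^{-1/(\gamma+1)}/\log^C(1/\varepsilon)$, which proves the first
claim.

For $\mu_2$ use $\theta=1$ and $N\asymp m^{(\gamma+1/2)/\beta}$ instead. The
eigenvalues of block $i$ lie in $[\sigma_i^2,2\sigma_i^2)$, and these intervals
are disjoint. So all nonzero eigenvalues are simple, (\ref{eq:lowstar}) holds for
$\mu_2$ with the parameters of any block, and we conclude in the same way.
$\blacksquare$

\subsection{Proof of Theorem 4}

Put $\delta=(nr^2)^{-1/2}$. As an operator on $\mathbb R^r$ with the inner product
$\langle\cdot,\cdot\rangle_r$, we have $Y=M+\delta Z$, where $M$ is defined by
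the grid values of $\mu$ and $Z$ has independent $N(0,1)$ entries in any fixed
orthonormal bases. The Hilbert--Schmidt norm is $\|\cdot\|_r$. Comparing norms of
polynomials on each knot interval shows that, for $f\in V_j$,
\begin{equation}\label{eq:disc}
\|f\|_r^2\lesssim\max(1,2^j/r)\|f\|^2,\qquad\text{and}\qquad
\|f\|_r\asymp\|f\|\ \text{ if }2^j\le r/d .
\end{equation}

\emph{Proof of (\ref{eq:statup}).} The condition on $n$ gives $2^L\le r$. The
series $\sum Q_iMQ_j$ of $L^2$ projections converges uniformly, because
$\beta>1/2$ and $\sup|f|\lesssim2^{j/2}\|f\|$ on $V_j$. By (\ref{eq:disc}),
(\ref{eq:norm}) and the Cauchy--Schwarz inequality,
\[
\Big\|\sum_{i+j>L}Q_iMQ_j\Big\|_r\lesssim\sum_{i+j>L}2^{(i+j-L)/2}\|Q_iMQ_j\|
\lesssim L^{1/2}2^{-\beta L}.
\]
The model space has dimension $O(L2^L)$. So the risk is
$O\{L(4^{-\beta L}+\delta^22^L)\}$, which gives (\ref{eq:statup}).

\emph{Proof of (\ref{eq:statlow}).} From now on norms, adjoints and projections,
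including $P_j$, are those of the grid, and we drop the subscript $r$. We take
$r$, and hence $\omega$, sufficiently large.

\emph{Step 1: the surface.} Let $m=\lfloor c_2\omega\rfloor$, where $c_2\le1$ is
fixed below. Let $N=2^J$ be the largest power of two not exceeding
$(nr^2/m)^{1/(2\beta+1)}$. Then
\begin{equation}\label{eq:rate}
N^{-\beta}\asymp\delta\sqrt{mN}\asymp\{\omega/(nr^2)\}^{\beta/(2\beta+1)} .
\end{equation}
From $m\le(nr^2)^\xi$ we get $N\ge m^{(\gamma+1)/\beta}/2\ge m^2/2$. From
$n\le r^{2\beta-1}$ we get $N\le rm^{-1/(2\beta+1)}\le r/d$.

In the construction of Section \ref{sec:example} take
$\Phi=\spn\{\cos(\pi ls):0\le l<m\}$, on which the grid norm equals the $L^2$
norm, and $e=1$. Take $u_1,\dots,u_m$ orthonormal in $V_{j_0}$, where
$m\le2^{j_0}<2m$, so that $j_0<J$. Take a unit vector $w$ in
$W=V_J\ominus V_{J-1}$, a space of dimension $N/2$. Put
\[
\sigma=c_3m^{-\gamma-1/2},\qquad
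\theta=N^{-\beta}m^{\gamma+1/2}\le2^\beta m^{-1/2}\le1 .
\]
By (\ref{eq:ex}) and (\ref{eq:disc}), the resulting surface satisfies
$\|\mu\|_{\alpha,\beta}\lesssim\sigma(m^{\gamma+1/2}+\theta N^\beta)=2c_3$, with a
constant independent of $c_2$. Fix $c_3$ so that $\mu\in\mathcal F$. Since
$\delta\sqrt r=(nr)^{-1/2}\le(c_2/m)^{\gamma+1/2}$, we can then fix $c_2$ so that
$3\delta\sqrt r\le\sigma/20$.

\emph{Step 2: the event.} Let $R$ be the projection onto $W\ominus\spn\{w\}$. It
annihilates $\Psi$ and $V_{J-1}$, and in particular $RM^*=0$. Consider the event
\begin{equation}\label{eq:event}
\|Z\|_{\op}\le3\sqrt r,\qquad
\|RZ^*y\|\ge\tfrac12\sqrt N\,\|y\|\quad\text{for all }y\in Y\Psi .
\end{equation}
For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the bounds
$s_{\max}\le\sqrt a+\sqrt b+x$ and $s_{\min}\ge\sqrt a-\sqrt b-x$ on the singular
values fails with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001,
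Theorem II.13). The space $Y\Psi$ has dimension at most $m$ and depends only on
$ZP_\Psi$, which is independent of $ZR$. Taking $x=\sqrt r$ and $x=\sqrt N/8$, we
see that (\ref{eq:event}) fails with probability at most
$e^{-r/2}+e^{-N/128}\le2e^{-\omega}$.

The rest of the argument is deterministic and assumes (\ref{eq:event}). In
particular $\delta\|Z\|_{\op}\le\sigma/20$ and $\|Y\|_{\op}\le2\sigma$.

\emph{Step 3: many components use a fine space.} Let $\hat\mu$ be a dyadic FSVD
fit and $\varepsilon=\|\hat\mu-M\|$. Both $\tau$ and $\sigma/\sqrt m$ are
$\gtrsim N^{-\beta}$, so by (\ref{eq:rate}) we may assume that
\[
2\varepsilon\le\min\{\tau/2,\ \sigma/(50\sqrt m)\}.
\]
Then $\eta:=2\varepsilon/\sigma\le1/50$. The $|a_k|$ are the singular values of
$\hat\mu$. By Weyl's inequality, there is a set $\mathcal A$ of $m$ indices with
$|a_k|\ge\sigma-\varepsilon$, and the other indices have $|a_k|\le\varepsilon$.
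Since $M$ has rank $m$, Schmidt's theorem gives
$\sum_{k\notin\mathcal A}a_k^2\le\varepsilon^2$. As
$\hat\mu\hat\psi_k=a_k\hat\phi_k$,
\begin{equation}\label{eq:dich}
\|Y\hat\psi_k\|\ge0.9\sigma\ \ (k\in\mathcal A),\qquad
\|Y\hat\psi_k\|\le0.1\sigma\ \ (k\notin\mathcal A).
\end{equation}
Write $\hat\psi_k=x_k+y_k$ with $x_k\in\Psi$ and $y_k\perp\Psi$. Then
$\sum_ka_k^2\|y_k\|^2=\|(\hat\mu-M)(I-P_\Psi)\|^2\le\varepsilon^2$, so
\begin{equation}\label{eq:y}
\sum_{k\in\mathcal A}\|y_k\|^2\le\eta^2 .
\end{equation}
The sum of the terms of $\hat\mu$ indexed by $\mathcal A$ is within
$2\varepsilon$ of $M$. Also
$\operatorname{dist}(M^*f,V_{J-1})\ge|\langle M^*f,w\rangle|=\tau|\langle f,e\rangle|$.
By Lemma \ref{lem:key}, the set $\mathcal E=\{k\in\mathcal A:j_k\ge J\}$ has
$q\ge m/4$ elements.

\emph{Step 4: control of the orthogonality constraints.} Let $U$ be the span of
the $\hat\psi_k$ for which $k\in\mathcal A$ or $j_k<J$. Both $I-P_J$ and $R$
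annihilate $\Psi$ and $V_{J-1}$, so (\ref{eq:y}) gives, in the Hilbert--Schmidt
norm,
\begin{equation}\label{eq:U}
\|(I-P_J)P_U\|\le\eta,\qquad\|RP_U\|\le\eta .
\end{equation}
We claim that $\hat\psi_i\in U$ for every $i\le k^*:=\max\mathcal A$. Otherwise,
let $i$ be the first exception. Then $i<k^*$, $i\notin\mathcal A$, $j_i\ge J$, and
$U_0=\spn\{\hat\psi_l:l<i\}\subset U$. By (\ref{eq:U}), the restriction of
$P_{U_0}P_J$ to $U_0$ is within $\eta$ of the identity. So there is $v_0\in U_0$
with
\[
P_{U_0}P_Jv_0=P_{U_0}(I-P_J)\hat\psi_{k^*},\qquad\|v_0\|\le\eta/(1-\eta).
\]
Since $\hat\psi_{k^*}\perp U_0$, the vector $v=P_J(\hat\psi_{k^*}+v_0)$ is
orthogonal to $U_0$. It lies in $V_J\subset V_{j_i}$, and
$\|v-\hat\psi_{k^*}\|\le3\eta$. Thus $v/\|v\|$ is admissible at step $i$ of
(\ref{eq:ritz}), and
\[
\|Y\hat\psi_i\|\ge\frac{(0.9-6\eta)\sigma}{1+3\eta}>0.1\sigma .
\]
This contradicts (\ref{eq:dich}) and proves the claim.

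\emph{Step 5: each fine component fits noise.} Let $k\in\mathcal E$ and
$U_k=\spn\{\hat\psi_i:i\le k\}$, a subspace of $U$. The first-order condition for
(\ref{eq:ritz}) says that $Y^*Y\hat\psi_k$ is orthogonal to
$V_{j_k}\cap U_k^\perp$. The orthogonal complement of this space within $V_{j_k}$
is $P_{j_k}U_k$. Hence
\[
P_{j_k}Y^*Y\hat\psi_k=P_{j_k}v_k\quad\text{for some }v_k\in U .
\]
Since $j_k\ge J$, (\ref{eq:U}) gives
$(1-\eta)\|v_k\|\le\|P_{j_k}v_k\|\le4\sigma^2$, so $\|v_k\|\le8\sigma^2$. Apply
$R$, and use $RP_{j_k}=R$ and $RY^*=\delta RZ^*$, to get
\begin{equation}\label{eq:stat}
\delta RZ^*Yx_k=RP_Uv_k-RY^*Yy_k,\qquad k\in\mathcal E .
\end{equation}

Regard the two sides of (\ref{eq:stat}) as the columns of an operator $G$ on
$\mathbb R^{\mathcal E}$. We bound its nuclear norm $\|G\|_1$, the sum of its
singular values, in two ways. For a unit vector $b$, (\ref{eq:y}) gives
$\|\sum b_kx_k\|\ge1-\eta$, and therefore
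$\|Y\sum b_kx_k\|\ge0.95\sigma(1-\eta)\ge\sigma/2$. By (\ref{eq:event}), all $q$
singular values of $G$ are at least $\delta\sigma\sqrt N/4$.

On the right side of (\ref{eq:stat}) we use $\|AB\|_1\le\|A\|\,\|B\|$ for the
first term, and $\|B\|_1\le\sqrt q\,\|B\|$, valid in rank at most $q$, for the
second. With (\ref{eq:U}) and (\ref{eq:y}) this gives
\[
\tfrac14\,q\,\delta\sigma\sqrt N\le\|G\|_1\le
8\sigma^2\eta\sqrt q+4\sigma^2\eta\sqrt q=24\,\sigma\varepsilon\sqrt q .
\]
Since $q\ge m/4$, we obtain $\varepsilon\ge\delta\sqrt{mN}/192$. By
(\ref{eq:rate}), this is (\ref{eq:statlow}). $\blacksquare$

\section*{References}

\begin{description}
\item Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse
representation of integral operators. \emph{SIAM Journal on Mathematical
Analysis}, 24, 246--262.

\item Bachmayr, M., Cohen, A., and Dahmen, W. (2018). Parametric PDEs: sparse or
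low-rank approximations? \emph{IMA Journal of Numerical Analysis}, 38,
1661--1708.

\item Bungartz, H.-J., and Griebel, M. (2004). Sparse grids. \emph{Acta
Numerica}, 13, 147--269.

\item Davidson, K. R., and Szarek, S. J. (2001). Local operator theory, random
matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces},
Vol.~I. Amsterdam: North-Holland, pp.~317--366.

\item DeVore, R. A., and Popov, V. A. (1988). Interpolation of Besov spaces.
\emph{Transactions of the American Mathematical Society}, 305, 397--414.

\item Gervini, D. (2010). The functional singular value decomposition for
bivariate stochastic processes. \emph{Computational Statistics and Data
Analysis}, 54, 163--172. arXiv:1211.7336.

\item Griebel, M., and Harbrecht, H. (2014). Approximation of bi-variate
functions: singular value decomposition versus sparse grids. \emph{IMA Journal
of Numerical Analysis}, 34, 28--54.

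\item Griebel, M., and Harbrecht, H. (2019). Singular value decomposition versus
sparse grids: refined complexity estimates. \emph{IMA Journal of Numerical
Analysis}, 39, 1652--1671.

\item Griebel, M., Harbrecht, H., and Schneider, R. (2023). Low-rank
approximation of continuous functions in Sobolev spaces with dominating mixed
smoothness. \emph{Mathematics of Computation}, 92, 1729--1746. Numbering as in
arXiv:2203.04100.

\item Kato, T. (1976). \emph{Perturbation Theory for Linear Operators} (2nd
edition). Berlin: Springer-Verlag.

\item Lin, Y. (2000). Tensor product space ANOVA models. \emph{The Annals of
Statistics}, 28, 734--755.

\item Schmidt, E. (1907). Zur Theorie der linearen und nichtlinearen
Integralgleichungen. I. \emph{Mathematische Annalen}, 63, 433--476.

\item Temlyakov, V. N. (1989). Estimates of best bilinear approximations of
periodic functions. \emph{Proceedings of the Steklov Institute of Mathematics},
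181, 275--293.

\item Voiculescu, D. (1979). Some results on norm-ideal perturbations of Hilbert
space operators. \emph{Journal of Operator Theory}, 2, 3--37.
\end{description}

\end{document}
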